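# When Should the Inner Estimator Be Communicated? The Exact Rate of Local Stochastic Compositional Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Local stochastic compositional gradient descent with momentum (Local-SCGDM) periodically averages three variables: the model, the momentum, and an estimator of the inner function. In this paper we ask when the third average should be taken. We give each variable its own period and determine the worst-case error under optimal tuning, up to absolute constants. The answer has a sharp threshold in the heterogeneity $\rho$ of the inner functions. If $\rho$ is small compared with the target accuracy $\epsilon$, averaging the estimator lowers the per-device sample complexity on $K$ devices from $\Theta(\epsilon^{-4})$ to $\Theta(\epsilon^{-4}/K+\epsilon^{-3})$. If $\rho$ exceeds a constant multiple of $\epsilon$, communication becomes harmful. Consecutive averages must then be at least $\Omega(\rho\epsilon^{-3})$ iterations apart, and the sample complexity of Local-SCGDM is $\Theta(\rho\epsilon^{-11/2})$. Without a bound on $\rho$, no tuning has vanishing worst-case error, so the published guarantee fails for heterogeneous devices. The lower bounds cover every constant step size and every choice of moving-average coefficients.

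## 1. Introduction

Federated meta-learning and federated robust learning lead to the compositional problem

$$
\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^K f^k\big(g^k(x)\big). \tag{1}
$$

Here $g^k(x)=\mathbb E_\xi[g^k(x;\xi)]\in\mathbb R^{d'}$ and $f^k(y)=\mathbb E_\zeta[f^k(y;\zeta)]\in\mathbb R$ are the inner and outer functions of device $k$. Substituting one inner sample into $\nabla f^k$ gives a biased gradient. Compositional methods therefore maintain a moving average $u$ of the inner samples.

Gao, Li and Huang (2022) combined this estimator with momentum and local updates. Their method, Local-SCGDM, averages the model $x$, the momentum $m$ and the estimator $u$ in every round. They state complexities of $O(\epsilon^{-4})$ samples per device and $O(\epsilon^{-3})$ rounds, and they identify the choice of communicated variables as a contribution.

The three variables play different roles, however. The local models estimate one common point, whereas the estimator of device $k$ targets that device's own value $g^k(x)$. Averaging the estimators removes noise, but it also moves each of them away from its target. This raises a question: *when, and how often, should the inner estimator be communicated?*

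We answer it by computing the exact order of the error for every periodic averaging schedule. Our contributions are as follows.

- We prove matching upper and lower bounds in terms of the number of devices, the number of iterations, the three periods and the inner heterogeneity $\rho$.
- We locate the threshold. In a run of $T$ iterations, averaging $u$ can help only if $\rho\ll T^{-1/4}$. If $\rho\gg T^{-1/4}$, the rate $T^{-1/4}$ survives only $O(\rho^{-2})$ averages in the entire run.
- We show that the guarantee of Gao et al. (2022) fails for heterogeneous devices, and we give the correct complexity for each subset of communicated variables.

## 2. Related Work

### 2.1. Stochastic Compositional Optimization Methods

The moving-average estimator is due to Wang et al. (2017). Ghadimi et al. (2020) added momentum and obtained $O(\epsilon^{-4})$ samples on one machine.

Federated methods after Local-SCGDM treat the estimator in different ways. Huang (2022) keeps it private and obtains $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ rounds, using variance reduction and smoothness of every sample function. Zhang et al. (2023) average it periodically, and Khanduri et al. (2023) average it at every iteration. These two works obtain linear speedup for objectives built on the *global* inner function $\bar g=\frac1K\sum_k g^k$. Khanduri et al. also show that a FedAvg-type method fails on their objective when inner values are shared too rarely. For problem (1) we find the opposite obstruction. To our knowledge, no earlier work gives a lower bound on the averaging period of $u$, or a tight rate for Local-SCGDM.

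### 2.2. Federated Optimization Methods

Yu et al. (2019) analyzed local SGD with averaged momentum. Iacob et al. (2025a;b) assigned separate periods to the model and the optimizer states, and observed that slow momentum reduces drift. We borrow their separate periods. Their results are upper bounds for non-compositional problems. In our notation their squared-drift factor is of order $p_x^2\min\{1,ap_m\}$. Under our assumptions the tight factor is $p_x^2\min\{1,ap_m\}^2$.

Our lower bounds use the chain functions of Carmon et al. (2020) and Arjevani et al. (2023). One instance turns noise into bias through a discontinuous second derivative, as in the local SGD lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022). Like those two results, ours concern a specific algorithm family. Other designs reach $O(\epsilon^{-2})$ rounds; see Cheng et al. (2024) for the non-compositional case.

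## 3. Local-SCGDM with Three Communication Periods

### 3.1. The Algorithm

**Algorithm 1.** The inputs are $a,c\in(0,1]$, $b>0$, periods $p_x,p_m,p_u\in\{1,\dots,T\}$, and $x_0^k=x_0$. For $t=0,\dots,T-1$, device $k$ computes

$$
\begin{aligned}
\tilde u_{t+1}^k&=(1-c)u_t^k+c\,g^k(x_t^k;\xi_t^k),\\
z_t^k&=\nabla g^k(x_t^k;\xi_t^k)^\top\nabla f^k(\tilde u_{t+1}^k;\zeta_t^k),\\
\tilde m_{t+1}^k&=(1-a)m_t^k+a z_t^k,\\
\tilde x_{t+1}^k&=x_t^k-b\,\tilde m_{t+1}^k .
\end{aligned}
$$

At $t=0$, the coefficients $a$ and $c$ are replaced by $1$. If $p_u$ divides $t+1$, then $u_{t+1}^k=\frac1K\sum_j\tilde u_{t+1}^j$. Otherwise $u_{t+1}^k=\tilde u_{t+1}^k$. The same rule applies to $m$ and $x$, with periods $p_m$ and $p_x$.

Local-SCGDM is the case $p_x=p_m=p_u$, with $(a,b,c)=(\alpha\eta,\beta\eta,\gamma\eta)$ in the notation of Gao et al. A period equal to $T$ means that the variable stays private throughout the run. We write $R_x=T/p_x$, $R_m=T/p_m$ and $R_u=T/p_u$ for the numbers of rounds. A bar denotes an average over devices.

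### 3.2. Convergence Rate

The first two assumptions are those of Gao et al., with constants normalized to one. Matrix norms are operator norms.

**Assumption 3.1 (Smoothness).** Each $\nabla f^k$ and $\nabla g^k$ is $1$-Lipschitz, and $F(x_0)-\inf F\le1$.

**Assumption 3.2 (Bounded moments).** All samples are independent, and the sampled values and derivatives are unbiased. Moreover,

$$
\mathbb E\|\nabla f^k(y;\zeta)\|^2\le1,\qquad \mathbb E\|\nabla g^k(x;\xi)\|^2\le1,\qquad \mathbb E\|g^k(x;\xi)-g^k(x)\|^2\le1 .
$$

**Assumption 3.3 (Inner heterogeneity).** For all $x$, $\frac1K\sum_k\|g^k(x)-\bar g(x)\|^2\le\rho^2$.

It follows that $f^k$ and $g^k$ are $1$-Lipschitz, $F$ is $2$-smooth, and $\|\nabla F\|\le1$. No similarity between the outer functions is assumed. We use the error criterion of Gao et al. and its optimally tuned worst case:

$$
\mathcal E=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\Big)^{1/2},\qquad \mathcal E^*=\inf_{a,b,c}\ \sup\ \mathcal E .
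$$

The supremum is over all instances, in all dimensions, that satisfy Assumptions 3.1–3.3. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Theorem 3.4.** *Let $K$ be even and $0\le\rho\le1$. For all $T$ and all periods, $\mathcal E^*\asymp\Phi$, where*

$$
\Phi=(KT)^{-1/4}+\min\big\{R_x^{-1/3},(R_xR_m)^{-1/5}\big\}+\min\{\Phi_{\rm share},\Phi_{\rm own}\}, \tag{2}
$$

$$
\Phi_{\rm share}=\rho+(TR_u)^{-1/6},\qquad
\Phi_{\rm own}=T^{-1/4}+\Big(\frac{\rho}{p_u}\Big)^{1/3}+\Big(\frac{\rho^2}{Tp_u}\Big)^{1/8}.
$$

*The upper bound also holds for odd $K$.*

The two branches describe two ways of using the estimator.

In the first, it is averaged faster than it forgets. The devices pool their samples and pay the full bias $\rho$.

In the second, each device returns to its own target between averages. Accuracy $\epsilon$ then requires a memory of $\epsilon^{-2}$ samples, so every average gives the model an impulse of size $\rho\epsilon^{-2}$. The mean of these impulses produces the second term of $\Phi_{\rm own}$, and the motion they excite produces the third.

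**Corollary 3.5 (When to average $u$).** *Let $U=\min\{\Phi_{\rm share},\Phi_{\rm own}\}$. A private estimator has $U\asymp T^{-1/4}$. As $T\to\infty$:*

1. *$U=o(T^{-1/4})$ if and only if $\rho T^{1/4}\to0$ and $R_u/\sqrt T\to\infty$.*
2. *If $\rho T^{1/4}\to\infty$, then $U=O(T^{-1/4})$ if and only if $R_u=O(\rho^{-2})$.*

*Proof.* In part 1 only $\Phi_{\rm share}$ can be small enough, and in part 2 only $\Phi_{\rm own}$ can. The last term of $\Phi_{\rm own}$ equals $(\rho^2R_u)^{1/8}T^{-1/4}$. If $R_u\lesssim\rho^{-2}$ and $\rho\ge T^{-1/4}$, its middle term is $O((\rho T)^{-1/3})=O(T^{-1/4})$. ∎

**Corollary 3.6 (Complexities).** *Let $K$ be even, and let all communicated variables share one period $p$. There is an absolute constant $C$ such that, for small $\epsilon$, the cost of reaching $\mathcal E^*\le\epsilon$ is as follows.*

1. *If $\rho\le\epsilon/C$, Local-SCGDM has per-device sample complexity $\Theta(\epsilon^{-4}/K+\epsilon^{-3})$. For $K\le1/\epsilon$, this is attained with $O(\epsilon^{-5/2}+K\epsilon^{-2})$ rounds. Keeping $u$ private gives $\Theta(\epsilon^{-4})$ samples.*
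2. *If $C\epsilon\le\rho\le1$, averaging $u$ requires $p\gtrsim\rho\epsilon^{-3}$. The exact orders, which do not depend on $K$, are given in the table. If neither $x$ nor $m$ is averaged, the accuracy is never reached.*

| Averaged among $x,m$ | Rounds | Samples, $u$ private | Samples, $u$ averaged |
|---|---|---|---|
| $x$ and $m$ | $\epsilon^{-5/2}$ | $\epsilon^{-4}$ | $\rho\epsilon^{-11/2}$ |
| $x$ only | $\epsilon^{-3}$ | $\epsilon^{-4}$ | $\rho\epsilon^{-6}$ |
| $m$ only | $\epsilon^{-5}$ | $\epsilon^{-5}$ | $\rho\epsilon^{-8}$ |

*Proof.* Put $R=T/p$. In the three rows, the middle term of (2) is $R^{-2/5}$, $R^{-1/3}$ and $R^{-1/5}$. It equals $1$ if neither variable is averaged.

For part 1, necessity follows from $\Phi\ge(KT)^{-1/4}+T^{-1/3}$. The conditions $KT\gtrsim\epsilon^{-4}$, $R\gtrsim\epsilon^{-5/2}$ and $TR\gtrsim\epsilon^{-6}$ are sufficient.

In part 2, $\Phi_{\rm share}$ is too large, so $\Phi_{\rm own}\lesssim\epsilon$ is necessary. This forces $p\gtrsim\rho\epsilon^{-3}$ when $u$ is averaged. Taking $p$ of that order and $R$ as tabulated makes $\Phi=O(\epsilon)$. The claims for private $u$ follow from $U\asymp T^{-1/4}$ and $T\ge R$. ∎

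Thus, as $\rho$ grows by a constant factor near $\epsilon$, the complexity of Local-SCGDM jumps from $\epsilon^{-4}/K+\epsilon^{-3}$ to $\epsilon^{-9/2}$.

**Proposition 3.7.** *Let $K$ be even and drop Assumption 3.3. Then $\mathcal E^*\gtrsim1$ whenever $p_u\le T/4$. For Local-SCGDM, $\mathcal E^*\gtrsim1$ for every period.*

**Remark 3.8.** Theorem 3.4 and Corollary 3.5 of Gao et al. (2022) are stated without a heterogeneity assumption, so they do not hold as stated. Their proof identifies $g^k$ with $\bar g$ in their Eq. (31), and $\nabla(f^k\circ g^k)$ with $\nabla F$ in their Eq. (38). These identifications are valid for identical devices. Section A.7 gives one noiseless instance, with $d=1$ and $\rho=1$, on which their tuning has error bounded away from zero. In that instance all devices even have the same convex composite loss.

### 3.3. Application: Federated Model-Agnostic Meta-Learning

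With one task loss $\mathcal L^k$ per device, federated MAML is problem (1) with $f^k=\mathcal L^k$ and $g^k(x)=x-\lambda\nabla\mathcal L^k(x)$. Lemma 3.9 of Gao et al. verifies the smoothness and moment conditions, up to constants, under their Assumption 3.8. The inner heterogeneity is

$$
\rho=\lambda\,\sup_x\Big(\frac1K\sum_k\|\nabla\mathcal L^k(x)-\nabla\bar{\mathcal L}(x)\|^2\Big)^{1/2}.
$$

Suppose that $F$ is bounded below. After the rescaling in Section 4.2, our upper bounds apply. Keeping $u$ private gives $O(\epsilon^{-4})$ samples and $O(\epsilon^{-5/2})$ rounds for arbitrary tasks. Averaging $u$ gives linear speedup, for $K\le1/\epsilon$, when $\lambda$ times the gradient dissimilarity is a small multiple of $\epsilon$. Our hard instances are not of MAML form, so we claim only the upper bounds for this subclass.

## 4. Proof Sketch

This section states the lemmas and deduces Theorem 3.4 from them in full. The lemmas are proved in the Supplementary Materials.

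### 4.1. Upper Bound

For a family of random vectors $\psi=(\psi^k)_k$, put $\|\psi\|_*=(\frac1K\sum_k\mathbb E\|\psi^k\|^2)^{1/2}$. A single vector is treated as a constant family. For a scalar sequence, put $\operatorname{rms}(s)=(\frac1T\sum_{t<T}s_t^2)^{1/2}$. Define

$$
d_t=\|x_t-\bar x_t\|_*,\qquad e_t^k=\tilde u_{t+1}^k-g^k(\bar x_t),\qquad M=\operatorname{rms}(\|\bar m_{t+1}\|_*).
$$

The drift, the inner noise and the averaging bias are measured by

$$
D=bp_x\min\{1,ap_m\},\qquad D_0=b\min\{p_x,p_m\}\sqrt{(p_x+p_m)/T},
$$

$$
V=\sqrt{c/K+c\min\{1,cp_u\}},\qquad B=\rho\min\Big\{1,\frac{\sqrt{1+ap_u}}{cp_u}\Big\}.
$$

Let $\varphi_p(t)=(t\bmod p)+1$. The weight that $\tilde u_{t+1}^k$ gives to samples already averaged is

$$
r_t=0\quad(t<p_u),\qquad r_t=(1-c)^{\varphi_{p_u}(t)}\quad(t\ge p_u).
$$

**Lemma 4.1 (Drift).** *If $\|z_t\|_*\le G$ for all $t$, then*

$$
d_t\le G\big(D+b\min\{p_x,p_m\}\,\mathbf 1_{t<p_x+p_m}\big).
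$$

*Under Assumption 3.2 we may take $G=1$, so $\operatorname{rms}(d)\le D+D_0$.*

**Lemma 4.2 (Inner estimator).** *Under Assumptions 3.1–3.3, $\|e_t\|_*\le\rho r_t+q_t$, where $q_t\ge0$, $q_0\le1$ and*

$$
\operatorname{rms}(q)\le\frac bcM+\operatorname{rms}(d)+V+\frac1{\sqrt{cT}} .
$$

**Lemma 4.3 (Momentum).** *Under Assumptions 3.1–3.3, the quantity $Z=\operatorname{rms}(\|\bar m_{t+1}-\nabla F(\bar x_t)\|_*)$ satisfies $Z\le(2b/a+b/c)M+Q$, where*

$$
Q=\sqrt{a/K}+V+B+2(D+D_0)+\frac2{\sqrt{aT}}+\frac1{\sqrt{cT}} .
$$

*Proof of the upper bound.* Let $b\le\min\{a,c\}/8$. Averaging preserves device means, so $\bar x_{t+1}=\bar x_t-b\bar m_{t+1}$. Summing the smoothness inequality and applying Cauchy–Schwarz gives

$$
(1-b)M^2\le\frac1{bT}+MZ .
$$

Since $Z\le\frac38M+Q$, we get $\frac12M^2\le\frac1{bT}+MQ$, and hence $M\le2Q+\sqrt{2/(bT)}$. As $\mathcal E\le M+Z$,

$$
\mathcal E\lesssim\frac1{\sqrt{bT}}+\sqrt{\frac aK}+D+D_0+V+B. \tag{3}
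$$

Put $\epsilon=\Phi$. We may assume $\epsilon\le1$, because $\mathcal E\le1$. Since $\epsilon\ge T^{-1/3}$, we can choose $a=1/(\epsilon^2T)\le1$ and $b=a/8$. The first two terms of (3) are then $O(\epsilon)$. Moreover,

$$
D\le\min\Big\{\frac{\epsilon^{-2}}{R_x},\frac{\epsilon^{-4}}{R_xR_m}\Big\},\qquad
D_0\le\epsilon^{-2}\min\Big\{\frac1{R_x},\frac1{(R_xR_m)^{3/4}}\Big\}.
$$

Both are at most $\epsilon$, because $R_x\ge\epsilon^{-3}$ or $R_xR_m\ge\epsilon^{-5}$. It remains to choose $c$.

If $\Phi_{\rm share}\le\epsilon$, take $c=a$. Then $B\le\rho\le\epsilon$ and $V^2\le a/K+\epsilon^{-4}/(TR_u)\le2\epsilon^2$.

Otherwise $\Phi_{\rm own}\le\epsilon$. Take $c=\epsilon^2$, which is at least $a$ because $T\ge\epsilon^{-4}$. Then $V^2\le2\epsilon^2$ and

$$
B\le\frac{\rho\epsilon^{-2}}{p_u}+\frac{\rho\epsilon^{-3}}{\sqrt{Tp_u}}\le2\epsilon .
$$

In both cases $\mathcal E\lesssim\epsilon$. ∎

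### 4.2. Lower Bound

We first enlarge the class by replacing the constant $1$ in Assumptions 3.1–3.2 with a large absolute constant $\Lambda$. The substitution

$$
(f^k,g^k,b)\mapsto\big(\Lambda^{-3}f^k(\Lambda\,\cdot),\ g^k/\Lambda,\ \Lambda^3b\big)
$$

maps this class into the original one. It preserves the model iterates and divides $\mathcal E$ by $\Lambda^3$. So it suffices to work in the enlarged class.

Fix arbitrary $a,b,c$, and let $\epsilon$ be their worst-case error over that class. We must show $\Phi\lesssim\epsilon$. Since $\Phi\le4$, we assume throughout that $\epsilon\le\epsilon_0$, where the small absolute constant $\epsilon_0$ is chosen last. Put

$$
\Gamma(n)=bn\min\{1,an\},\qquad n_0=\lceil2\epsilon^2T\rceil .
$$

Up to a constant, $\Gamma(n)$ is the distance that a unit gradient moves the model from rest in $n$ steps.

**Lemma 4.4 (Speed).** *We have $\epsilon^2T\ge\frac12$, $aT\ge\frac14$, $KT\gtrsim\epsilon^{-4}$ and $\Gamma(n_0)\ge\frac1{46}$. Consequently $n_0\le4\epsilon^2T$, $bT\gtrsim\epsilon^{-2}$ and $abT^2\gtrsim\epsilon^{-4}$.*

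The next lemma is the main tool. It says that a method which moves this fast cannot stay near a minimizer while a one-signed error pushes on it. It needs no stability condition, which is why all hyperparameters are covered.

Let $v_t$ be the first coordinate of $\bar x_t$. An *$n$-window* is an interval $W\subset[0,T)$ of $7n$ integers, and $W_0$ denotes its middle block of length $n$.

**Lemma 4.5 (Balance).** *Suppose that, along a sample path,*

$$
\bar z_{t,1}\le2\theta_t-\pi_t,\qquad \theta_t\ge|\tanh v_t|,\qquad 0\le\pi_t\le1 .
$$

*If $\Gamma(n)\ge\frac1{46}$, then every $n$-window satisfies $\sum_{t\in W_0}\pi_t\le738\sum_{t\in W}\theta_t$.*

Applying it to four instances with $d\le2$ gives the following restrictions.

**Lemma 4.6 (Necessary conditions).** *Let $K$ be even and $\rho\le1$.*

- *(a) $cT\gtrsim\epsilon^{-2}$.*
- *(b) If $p_x\ge2$, then $D\lesssim\epsilon$.*
- *(c) $c\min\{1,cp_u\}\lesssim\epsilon^2$.*
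- *(d) If $p_u\le T/32$, then $\rho\min\{1,1/(cp_u)\}\lesssim\epsilon$.*
- *(e) If $7n_0\le p_u\le T/32$, then $\rho^2/(Tp_u)\lesssim c^2\epsilon^4$.*

*Proof of the lower bound.* Lemma 4.4 bounds the first term of (2).

Consider the second term. If $p_x=1$, it is at most $T^{-1/3}$, hence at most the third term. If $p_x\ge2$, we combine (b) with Lemma 4.4. When $ap_m\ge1$, this gives $R_x=bT/D\gtrsim\epsilon^{-3}$. When $ap_m<1$, it gives $R_xR_m=abT^2/D\gtrsim\epsilon^{-5}$.

For the third term, first suppose $cp_u\le1$. By (a) and (c),

$$
TR_u=\frac{(cT)^2}{c^2p_u}\gtrsim\epsilon^{-6}.
$$

Also $p_u\le1/c\lesssim\epsilon^2T$, so (d) applies and gives $\rho\lesssim\epsilon$. Thus $\Phi_{\rm share}\lesssim\epsilon$.

Now suppose $cp_u>1$. By (c), $c\lesssim\epsilon^2$, and then (a) gives $T\gtrsim\epsilon^{-4}$. If $p_u>T/32$, then $\Phi_{\rm own}\lesssim T^{-1/4}\lesssim\epsilon$. Otherwise (d) gives $\rho/p_u\lesssim\epsilon^3$, and it remains to show $\rho^2/(Tp_u)\lesssim\epsilon^8$. For $p_u\ge7n_0$ this follows from (e). For $p_u<7n_0$,

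$$
\frac{\rho^2}{Tp_u}=\Big(\frac\rho{p_u}\Big)^2\frac{p_u}T\lesssim\epsilon^6\cdot\epsilon^2 .
$$

Thus $\Phi_{\rm own}\lesssim\epsilon$. ∎

## 5. Conclusion

We determined the optimally tuned worst-case error of Local-SCGDM for every choice of its three periods. In the worst case, the inner estimator is worth communicating only when the inner functions agree to within the target accuracy. It then yields linear speedup. Otherwise it should stay private, since repeated averaging raises the sample complexity by a polynomial factor. Our lower bounds concern constant hyperparameters and the time-averaged squared gradient. Adaptive schedules and other output rules remain open.

## A. Supplementary Materials

For $\kappa\in(0,1]$ and an integer $n\ge1$, we repeatedly use

$$
1-(1-\kappa)^n\ge\frac{\kappa n}{1+\kappa n}\ge\frac12\min\{1,\kappa n\}. \tag{4}
$$

Define the weights $\omega^\kappa_{t,0}=(1-\kappa)^t$ and $\omega^\kappa_{t,j}=\kappa(1-\kappa)^{t-j}$ for $1\le j\le t$. They sum to one. Write $(\mathcal A_\kappa s)_t=\sum_{j\le t}\omega^\kappa_{t,j}s_j$. Geometric sums and Young's convolution inequality give

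$$
\sum_{j\ge1}(\omega^\kappa_{t,j})^2\le\kappa,\qquad
\operatorname{rms}\big((1-\kappa)^t\big)\le\frac1{\sqrt{\kappa T}},\qquad
\operatorname{rms}(\mathcal A_\kappa s)\le\operatorname{rms}(s)+\frac{|s_0|}{\sqrt{\kappa T}}. \tag{5}
$$

For a family $\psi$ of $L$-Lipschitz maps, define the lag $\ell_t=\|(\mathcal A_\kappa\psi(\bar x))_t-\psi(\bar x_t)\|_*$. It satisfies $\ell_0=0$ and $\ell_t\le(1-\kappa)\ell_{t-1}+Lb\|\bar m_t\|_*$. Hence

$$
\operatorname{rms}(\ell)\le LbM/\kappa. \tag{6}
$$

### A.1. Proof of Lemma 4.1

Neither averaging nor subtracting the device mean increases $\|\cdot\|_*$. Therefore $\|\tilde m_{j+1}-\bar m_{j+1}\|_*\le G$ for all $j$. For $j\ge p_m$, the deviation vanished at the last average of $m$. It has since received at most $p_m$ increments of norm at most $aG$, so its norm is also at most $ap_mG$.

With $s=p_x\lfloor t/p_x\rfloor$, we have

$$
x_t^k-\bar x_t=-b\sum_{j=s}^{t-1}(\tilde m_{j+1}^k-\bar m_{j+1}). \tag{7}
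$$

The terms with $j\ge p_m$ contribute at most $GD$. There are at most $\min\{p_x,p_m\}$ other terms, and they occur only if $t<p_x+p_m$.

Finally, conditioning on $\xi_t^k$ shows that Assumption 3.2 implies $\mathbb E_t\|z_t^k\|^2\le1$. Here $\mathbb E_t$ is the expectation given all samples before time $t$. ∎

### A.2. Proof of Lemma 4.2

Put $y_j^k=g^k(x_j^k;\xi_j^k)$ and $s=p_u\lfloor t/p_u\rfloor$. Unrolling the recursion gives

$$
\tilde u_{t+1}^k=\sum_{j<s}\omega^c_{t,j}\bar y_j+\sum_{j=s}^t\omega^c_{t,j}y_j^k,\qquad \sum_{j<s}\omega^c_{t,j}=r_t. \tag{8}
$$

Split $y_j^k=g^k(\bar x_j)+[g^k(x_j^k)-g^k(\bar x_j)]+\nu_j^k$, where $\nu_j^k$ is the sampling noise. Then $e_t$ is a sum of four terms.

1. The averaging bias $\sum_{j<s}\omega^c_{t,j}(\bar g-g^k)(\bar x_j)$ has norm at most $\rho r_t$.
2. The lag $(\mathcal A_cg^k(\bar x))_t-g^k(\bar x_t)$ has rms norm at most $bM/c$, by (6).
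3. The drift term has norm at most $(\mathcal A_cd)_t$. Its rms is at most $\operatorname{rms}(d)$, since $d_0=0$.
4. The noises are orthogonal across times and devices. So the noise term has squared norm at most $(1-c)^{2t}+c/K+\min\{c,c^2p_u\}$, and its rms is at most $V+1/\sqrt{cT}$.

Let $q_t$ be the sum of the norms of the last three terms. Then $q_0=\|\nu_0\|_*\le1$. ∎

### A.3. Proof of Lemma 4.3

Write $\bar z_t=\nabla F(\bar x_t)+\beta_t+\mu_t$, where $\mu_t=\bar z_t-\mathbb E_t\bar z_t$. The devices are conditionally independent, so $\mathbb E\|\mu_t\|^2\le1/K$. By Cauchy–Schwarz,

$$
\big\|\mathbb E_tz_t^k-\nabla g^k(x_t^k)^\top\nabla f^k(g^k(\bar x_t))\big\|
\le\mathbb E_t\big[\|\nabla g^k(x_t^k;\xi_t^k)\|\,\|e_t^k\|\big]
\le\big(\mathbb E_t\|e_t^k\|^2\big)^{1/2}.
$$

This step allows the value and the Jacobian to share the sample $\xi_t^k$. Replacing $\nabla g^k(x_t^k)$ by $\nabla g^k(\bar x_t)$ costs at most $\|x_t^k-\bar x_t\|$. Hence $\|\beta_t\|_*\le d_t+q_t+\rho r_t$.

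Since $\bar m_{t+1}=(\mathcal A_a\bar z)_t$, (5) and (6) give

$$
Z\le\frac{2b}aM+\sqrt{\frac aK}+\frac2{\sqrt{aT}}+\operatorname{rms}(d)+\operatorname{rms}(q)+\rho\operatorname{rms}(\mathcal A_ar).
$$

It remains to bound the last term. We have $r_0=0$ and $0\le r_t\le1$, and any $p_u$ consecutive values of $r$ sum to at most $1/c$. Grouping the past into blocks of length $p_u$ and using (4),

$$
(\mathcal A_ar)_t\le\frac{a}{c\,(1-(1-a)^{p_u})}\le\frac{a+1/p_u}{c}.
$$

Since $r$ vanishes during the first period, we also have $\sum_t(\mathcal A_ar)_t\le\sum_tr_t\le T/(cp_u)$. Multiplying the bounds on the maximum and the mean gives

$$
\operatorname{rms}(\mathcal A_ar)^2\le\frac{1+ap_u}{(cp_u)^2}.
$$

Together with $\mathcal A_ar\le1$, this shows that the last term is at most $B$. Lemmas 4.1 and 4.2 complete the proof. ∎

### A.4. Proof of Lemma 4.4

Let $\operatorname{prog}_\alpha(y)$ be the largest $i$ with $|y_i|>\alpha$, or $0$ if there is none. We use the following published result.

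**Fact** (Carmon et al., 2020; Arjevani et al., 2023, Lemmas 2–3 and Section 5). *For every $N$ there is a $152$-smooth function $H_N:\mathbb R^N\to\mathbb R$ such that:*

- *$H_N(0)-\inf H_N\le12N$ and $\|\nabla H_N\|_\infty\le23$;*
- *$\operatorname{prog}_0(\nabla H_N(y))\le\operatorname{prog}_{1/2}(y)+1$;*
- *$\|\nabla H_N(y)\|>1$ whenever $|y_N|\le1$.*

*For every $\delta\in(0,1]$, it has an unbiased sample gradient of variance $O(1/\delta)$. At any $y$, the value $\operatorname{prog}_0$ of this sample gradient is at most $\operatorname{prog}_0(y)+1$, and it exceeds $\operatorname{prog}_0(y)$ with probability at most $\delta$.*

In the three instances below, all devices are identical.

**Bounds on $T$ and $a$.** Take $f(y)=y$, $g(x)=\log\cosh x$ and $x_0=1$. The first iterate gives $\epsilon^2T\ge\tanh^2 1>\frac12$.

Suppose $aT<\frac14$. The momentum starts at $\tanh1$ and changes by at most $2a$ per step, so it stays in $[\frac14,1]$. The iterates therefore decrease by between $b/4$ and $b$ per step. At most $4/b+1$ of them lie in $[-\frac12,\frac12]$. If any does, at least $\max\{1,1/(2b)\}$ earlier iterates exceed $\frac12$. So at least a tenth of the iterates have $|x_t|>\frac12$, which contradicts $\epsilon\le\epsilon_0$.

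**Bound on $KT$.** Put $N=\lfloor\epsilon^{-2}\rfloor$ and $\delta=\epsilon^2$. Take $g(x)=x$, $f(y)=4\epsilon^2H_N(y/(2\epsilon))$ with the sample gradient above, and $x_0=0$. All constants of this instance are absolute.

Every state of the algorithm is a linear combination of past sample gradients. Each sample reveals at most one new coordinate, and does so with probability at most $\delta$. If $KT\delta\le N/2$, Markov's inequality shows that coordinate $N$ stays zero with probability at least $\frac12$. Then $\mathcal E^2\ge2\epsilon^2$, a contradiction. Hence $KT\gtrsim\epsilon^{-4}$.

**Bound on $\Gamma$.** Take $f(y)=y$, $g(x)=\epsilon^2H_N(x/\epsilon)$ without noise, and $x_0=0$. Let $t_i\ge1$ be the first time with $\operatorname{prog}_{1/2}(x_t/\epsilon)\ge i$.

At time $t_i$, the coordinates beyond $i$ of both the model and the momentum are zero. After $l$ further steps, these coordinates of the momentum are at most $23\epsilon\min\{1,al\}$ in absolute value. Those of the model are at most $23\epsilon\Gamma(l)$.

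If $\Gamma(n_0)<\frac1{46}$, it follows that $t_{i+1}\ge t_i+n_0$. Hence $t_N\ge(N-1)n_0\ge T$. Every iterate then has gradient norm greater than $\epsilon$, a contradiction. ∎

### A.5. Proof of Lemma 4.5

Put $\vartheta=\frac1n\sum_W\theta_t$. If $\vartheta\ge\frac12$, then $\sum_{W_0}\pi_t\le n\le2n\vartheta$ and we are done.

Otherwise, split $W$ into seven blocks of length $n$. In blocks 1, 3, 5 and 7, choose times $t_1,t_2,t_3,t_4$ with $\theta_t\le\vartheta$. At these times $|v_t|\le2\vartheta$.

We use the standard virtual iterate of momentum methods (see Yu et al., 2019), namely $\hat v_t=v_{t-1}-\frac ba\bar m_{t,1}$. For $t\ge1$ it satisfies

$$
\hat v_{t+1}=\hat v_t-b\bar z_{t,1},\qquad v_t=(1-a)v_{t-1}+a\hat v_t .
$$

The second identity gives

$$
\Big|\sum_{t=t_1+1}^{t_2}a(1-a)^{t_2-t}\hat v_t\Big|=\big|v_{t_2}-(1-a)^{t_2-t_1}v_{t_1}\big|\le4\vartheta .
$$

Since $t_2-t_1\ge n$, the weights sum to at least $\frac12\min\{1,an\}$ by (4). Put $Y=8\vartheta/\min\{1,an\}$. Then some $i\in(t_1,t_2]$ has $\hat v_i\ge-Y$. In the same way, some $j\in(t_3,t_4]$ has $\hat v_j\le Y$.

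We have $W_0\subset[i,j)\subset W$, so the first identity yields

$$
\sum_{W_0}\pi_t\le2n\vartheta-\sum_{t=i}^{j-1}\bar z_{t,1}
=2n\vartheta+\frac{\hat v_j-\hat v_i}b
\le\Big(2+\frac{16}{\Gamma(n)}\Big)n\vartheta\le738\,n\vartheta .
$$

This is the claim. ∎

### A.6. Proof of Lemma 4.6

**Conventions.** The first coordinate of the model is $v$, and it starts at $1$. We write $h=\log\cosh v$ and $\tau=\tanh v$. A sign $\pm$ is $+$ on half of the devices and $-$ on the rest. Unless stated otherwise, $\theta_t=|\tanh v_t|$.

In (a), (c) and (d), the argument $y_2$ always lies in $[-1,1]$. In (a) and (c), so does $y_3$. We multiply the nonlinear term of $f$ by a fixed smooth cutoff in these arguments, equal to one near that range. This changes neither $F$ nor the iterates, and it makes all constants of the instances absolute.

The *long window* is $[0,7n)$ with $n=\lfloor T/7\rfloor$. For small $\epsilon_0$, Lemma 4.4 gives $n\ge\max\{T/8,n_0,8\}$, so Lemma 4.5 applies to it.

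Call $t$ *early for $p$* if $\varphi_p(t)<p/256$. At most $(T/p+1)p/256\le T/128$ times in $[0,T)$ are early for $p$. For the long window this is at most $n/16$.

**(a) A slow estimator lags.** Take

$$
g(v)=(h,\tau,\tau^2),\qquad f(y)=y_1-\tfrac14y_2y_3 .
$$

Then $F=h-\frac14\tau^3$ and $|F'|\ge|\tau|/4$. Writing $u=\tilde u_{t+1}$,

$$
z_t=\tau-\tfrac14(1-\tau^2)(u_3+2\tau u_2)\le2|\tau|-\pi_t,\qquad \pi_t=\tfrac14u_3\ge\tfrac18(1-c)^t .
$$

Suppose $n_0\le n\le T/7$ and $cn\le\frac18$. Then $\pi_t\ge\frac1{16}$ on $[3n,4n)$. Lemma 4.5 on $[0,7n)$ and Cauchy–Schwarz give $n\lesssim\epsilon\sqrt{nT}$. Thus $n\le C_1\epsilon^2T$ for an absolute constant $C_1\ge4$.

The integer $n=\lfloor C_1\epsilon^2T\rfloor+1$ violates this bound. It is $O(\epsilon^2T)$ and lies in $[n_0,T/7]$. So it must satisfy $cn>\frac18$, which proves (a).

**(b) Local models drift.** Let $x=(v,w)$ with $w_0=0$, and take

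$$
g(v,w)=\big(h,\ w+\tfrac12\tau\tanh w\big),\qquad f^\pm(y)=y_1\pm y_2 .
$$

Then $F=h$. By induction, the two groups have equal first coordinates and opposite second coordinates, in both the model and the momentum. Let $w_t$ denote the second coordinate on a $+$ device.

On such a device the second coordinate of $z_t$ is at least $\frac12$. Hence $w_t\le0$, and (4) gives

$$
\tilde m_{j+1,2}\ge\tfrac14\min\{1,a\varphi_{p_m}(j)\}\ge\tfrac14\min\{1,ap_m\}\,\frac{\varphi_{p_m}(j)}{p_m}.
$$

The mean of $\varphi_{p_m}$ over any interval ending at $j$ is at least $\varphi_{p_m}(j)/2$. Indeed, its values form runs of consecutive positive integers, each ending at $p_m$ or at $\varphi_{p_m}(j)$.

Suppose that $p_x$ does not divide $t$, and that $t-1$ is early for neither $p_x$ nor $p_m$. The sum in (7) then has at least $p_x/256$ terms, so $|w_t|\ge2^{-19}D$. Since $p_x\ge2$, at least $n/2-1-n/8\ge n/4$ times in the middle block of the long window qualify.

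The first coordinate satisfies

$$
\bar z_{t,1}=\tau-\tfrac12(1-\tau^2)|\tanh w_t|\le2|\tau|-\tfrac12|\tanh w_t| .
$$

Lemma 4.5 now gives $\tanh(2^{-19}D)\lesssim\epsilon$. For small $\epsilon_0$, this proves (b).

**(c) A fast estimator is noisy.** Let $\xi$ be a uniform random sign, and take

$$
g(v;\xi)=(h,\tau,\xi),\qquad f(y)=y_1-\tfrac14y_2\sqrt{y_2^2+y_3^2}.
$$

The function $y_2\sqrt{y_2^2+y_3^2}$ is positively homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. On $[-1,1]^2$, its derivative in $y_2$ lies between $|y_3|$ and $3$. Also $F=h-\frac14\tau|\tau|$, so $|F'|\ge|\tau|/2$.

It follows that $|z_t^k|\le2$ and $z_t^k\le2|\tanh x_t^k|-\frac14|\tilde u_{t+1,3}^k|$. Lemma 4.5 therefore applies with

$$
\pi_t=\frac1{4K}\sum_k|\tilde u_{t+1,3}^k|,\qquad \theta_t=|\tanh v_t|+\frac1K\sum_k|x_t^k-v_t| .
$$

We first bound $\theta$. If $p_x=1$, then $d_t=0$. Otherwise Lemma 4.1, the bound $aT\ge\frac14$ and part (b) give

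$$
\frac1T\sum_td_t\le2\Big(D+\frac{2bp_xp_m}T\Big)\le18D\lesssim\epsilon .
$$

In both cases $\sum_t\mathbb E\theta_t\lesssim\epsilon T$.

By (8), $\tilde u_{t+1,3}^k$ is a linear combination of independent signs with deterministic coefficients. The samples drawn since the last average alone contribute variance at least

$$
c^2\sum_{i=0}^{\varphi_{p_u}(t)-1}(1-c)^{2i}\ge\frac c4\min\{1,c\varphi_{p_u}(t)\}.
$$

Khintchine's inequality states that $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$ for such a combination $X$. So $\mathbb E\pi_t\gtrsim\sqrt{c\min\{1,cp_u\}}$ whenever $t$ is not early for $p_u$. Taking expectations in Lemma 4.5 on the long window proves (c).

In particular $c^2\lesssim\epsilon^2$, so $c\le\frac12$ from now on.

**(d) Averaging displaces the estimator.** Take

$$
g^\pm(v)=(h,\tau,\pm\rho),\qquad f^\pm(y)=y_1-y_2\tanh(\rho\mp y_3). \tag{9}
$$

The inner heterogeneity is $\rho$, and $f^\pm\circ g^\pm=h$ on every device. By (8), $\tilde u_{t+1,3}^\pm=\pm\rho(1-r_t)$. All devices therefore have the same model, and

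$$
z_t=\tau-(1-\tau^2)\pi_t\le2|\tau|-\pi_t,\qquad \pi_t=\tanh(\rho r_t).
$$

For $\rho\le1$ we have $\pi_t\ge\rho r_t/2$. If $s$ is a positive multiple of $p_u$ and $l\le p_u$, then (4) and $c\le\frac12$ give

$$
\sum_{t=s}^{s+l-1}\pi_t\ge\frac\rho2\sum_{j=1}^l(1-c)^j\ge\frac\rho8\min\Big\{l,\frac1c\Big\}. \tag{10}
$$

When $p_u\le T/32$, the middle block of the long window contains at least $n/p_u-2\ge n/(2p_u)$ complete periods. Summing (10) over them with $l=p_u$ and applying Lemma 4.5 proves (d).

**(e) Each average moves the model.** Keep instance (9). Consider the $n_0$-windows $[s-3n_0,s+4n_0)$ for $s=p_u,2p_u,\dots,(\lfloor T/p_u\rfloor-1)p_u$. They are disjoint, they lie in $[0,T)$, and there are at least $T/(2p_u)$ of them.

By (a), $n_0\gtrsim1/c$. So (10) with $l=n_0$, Lemma 4.5 and Cauchy–Schwarz show that each such window $W$ satisfies

$$
\frac{\rho^2}{c^2}\lesssim n_0\sum_{t\in W}\tanh^2v_t .
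$$

Summing over the windows gives $T\rho^2/(p_uc^2)\lesssim n_0T\epsilon^2\lesssim\epsilon^4T^2$, which is (e). ∎

### A.7. Proof of Proposition 3.7 and the Example in Remark 3.8

Define $\epsilon$ as in Section 4.2, now over the class without Assumption 3.3, and suppose $\epsilon\le\epsilon_0$. Lemma 4.4 and Lemma 4.6(a)–(c) use only instances with $\rho=0$, so they still hold. In particular $c\le\frac12$.

The constants of instance (9) do not depend on $\rho$. If $p_u\le T/4$, then $r_t>0$ throughout the middle block of the long window. As $\rho\to\infty$, we have $\pi_t\to1$ there. Lemma 4.5 gives $T/8\le738\,\epsilon T$, so $\epsilon\gtrsim1$.

If the three periods are equal and exceed $T/4$, then $R_x=R_m<4$. Theorem 3.4 with $\rho=0$ gives $\mathcal E^*\gtrsim1$. This proves the proposition.

For Remark 3.8, use (9) with $\rho=1$. The tuning of Gao et al. has $a$, $b$ and $c$ proportional to $T^{-1/2}$, and period $T^{1/4}$. As $T\to\infty$, we have $\Gamma(\lfloor T/7\rfloor)\to\infty$, and $r_t\ge1-cp_u\to1$ on the middle block of the long window. Lemma 4.5 then gives $\liminf_{T\to\infty}\mathcal E>0$. ∎
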